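# How small a Brownian motion can be detected in high-frequency data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test for a continuous martingale part in an Itô semimartingale observed with mesh $\Delta_n$. The small jumps are stable-like with unknown index $\beta\in(0,2)$, and no characteristic needs any regularity in time. One statistic, with a data-driven cutoff, serves for both choices of the null hypothesis. Under the pure jump null and the usual condition on secondary jumps, it has an exact asymptotic level without a prior bound on $\beta$. For $\beta>1$ it detects integrated variances down to the order $\Delta_n^{(4-\beta)/(3\beta)}$, and no valid test does better. We also find the optimal order for $\beta<1$ and for more active secondary jumps.

## 1. Introduction

An Itô semimartingale $X$, typically a log-price, is recorded at the times $i\Delta_n$ in a fixed interval $[0,T]$, and $\Delta_n\to0$. Its small increments may come from a Brownian part, from infinitely many small jumps, or from both. We want to decide whether the Brownian part is there, and to know how small it may be before a decision becomes impossible.

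Aït-Sahalia and Jacod [2] gave two tests for jumps that are stable-like with index $\beta$. The first has the presence of a Brownian motion as its null hypothesis. It requires $\beta<1$ and a semimartingale volatility ([2], Theorem 3). The second has its absence as the null. It requires two secondary jump indices to satisfy $\beta'<\beta/2$ and $\beta''<\beta/(2+\beta)$, and its cutoff must be chosen from a known bound $\beta\le\beta_0<2$ ([2], Theorem 6). Power is established against fixed alternatives.

The first problem was taken up for infinite variation jumps by Jing, Kong and Liu [10] and by Kong, Liu and Jing [12]. The latter assume a semimartingale volatility, jump scales that are smooth in quadratic mean, and secondary jumps of finite variation. Todorov [15] obtains $\sqrt n$ inference on $\beta$ when the jump scale is a semimartingale.

For the second problem, Cont and Mancini [6] detect variances larger than $\Delta_n^{1/2}$ when the jumps form a Lévy process of index below $1$. Reiß [13] obtains the separation rate $(\Delta_n/\log n)^{(2-\beta)/\beta}$ for Lévy processes with a known bound on the jump activity. He asks whether rates faster than $\Delta_n^{1/2}$ are available beyond Lévy processes.

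We work under a weaker form of the basic assumption of [2] and prove three things.

1. The null of a Brownian part can be tested with asymptotic size $0$ and power $1$, for all $\beta'<\beta<2$ and any locally bounded volatility.
2. The pure jump null can be tested with exact asymptotic level and power $1$ as soon as $\beta'<\beta/2$. Neither $\beta_0$ nor the extra condition on $\beta''$ is needed.
3. For volatilities whose maximum is comparable to their average, the minimax separation rate for the integrated variance is
$$
\Delta_n^{\,1\wedge\frac{2-\gamma}{2\beta-\gamma}},\qquad \gamma=\beta'\vee\frac\beta2,
$$
for every $\beta\neq1$. At $\beta=1$ our upper and lower bounds differ by a factor $\log^2(1/\Delta_n)$.

Several ingredients are borrowed. Comparing jump counts at different cutoffs goes back to [1], and smoothed counts appear in [11] and [5]. Removing a power-law term by combining several frequencies is done in [9] and [13]. The threshold $\beta/2$ for secondary indices is explained in [3]. Hiding a Gaussian component at low frequencies by perturbing the Lévy measure is the idea of [7].

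The additional difficulty here is that the jump intensity and skewness may react to $X$ between two observations. The skewness then creates a bias that exceeds the sampling error. We show that this bias is a pure power of the cutoff, and we cancel it. The intensity creates a smaller bias that cannot be cancelled: by changing speed once per sampling interval, a stable process can reproduce exactly the observations of a Lévy process with a Gaussian part. That construction is an explicit Skorokhod embedding, in the spirit of [14].

Section 2 states the assumption. Section 3 presents the tests and their optimality, and Section 4 contains the proofs. The results are asymptotic, and we report no simulations or empirical work.

## 2. The model

On a space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let
$$
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{|x|\le1}x\,(\mu-\nu)(ds,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mu(ds,dx).
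$$
Here $W$ is a Brownian motion, and the jump measure $\mu$ has compensator $\nu(dt,dx)=dt\,F_t(dx)$; see [8].

**Assumption 1.** There are constants $0\le\beta'<\beta<2$, nonnegative predictable processes $A^+,A^-$ and a locally bounded process $L_t\ge1$ such that $|b_t|$, $\sigma_t^2$ and $A_t=A_t^++A_t^-$ are at most $L_t$, and
$$
\big|F_t((x,\infty))-A_t^+x^{-\beta}\big|+\big|F_t((-\infty,-x))-A_t^-x^{-\beta}\big|\le L_t\,x^{-\beta'},\qquad 0<x\le1. \tag{1}
$$

Integrating the Lévy measure in Assumption 1 of [2] gives (1) with the same $\beta$ and $\beta'$, or with any positive $\beta'$ if theirs is $0$. Their index $\beta''\le\beta'$ is absorbed in the right side. Thus every process considered in [2] is covered.

## 3. The two tests

### 3.1. The hypotheses to be tested

Put $C_T=\int_0^T\sigma_t^2\,dt$ and $\bar A_T=\int_0^TA_t\,dt$. As in [2], set
$$
\Omega_T^W=\{C_T>0\},\qquad \Omega_T^{noW}=\{C_T=0\},\qquad \Omega_T^{i\beta}=\{\bar A_T>0\}.
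$$
The asymptotic size of critical regions $\mathcal C_n$ is the supremum of $\limsup_n\mathbb P(\mathcal C_n\mid E)$ over the events $E$ of positive probability contained in the null set. The asymptotic power is the infimum of $\liminf_n\mathbb P(\mathcal C_n\mid E)$ over those contained in the alternative set.

### 3.2. The building blocks

With $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$, let
$$
f_\lambda(x)=1-e^{-\lambda x^2},\qquad V_n(\lambda)=\sum_{i=1}^{[T/\Delta_n]}f_\lambda(\Delta_i^nX).
$$
This is a smoothed count of the increments larger than $\lambda^{-1/2}$.

Fix $\theta\in[1/2,1)$, the main case being $\theta=1/2$, and a sequence $\eta_n\to0$ with $\eta_n\ge1/\log(1/\Delta_n)$. Put $\ell_n=\log(1/\Delta_n)$. If $\beta<1$, the choice $\ell_n=1$ is also allowed in everything that follows.

The data-driven scale $\hat\lambda_n$ is the solution of
$$
H_n(\lambda):=\Delta_n\,\frac{V_n(\lambda)^2+\ell_n^2\lambda}{V_n(\lambda)^\theta}=\eta_n. \tag{2}
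$$
The function $V_n$ is increasing and concave with $V_n(0)=0$. So $H_n$ increases continuously and strictly from $0$ to $\infty$, and the solution is unique. (If all increments vanish, we decide that there is no Brownian part.)

Next set
$$
N_n=V_n(\hat\lambda_n),\qquad \hat r=\frac{V_n(2\hat\lambda_n)}{N_n}\wedge(2-\eta_n),\qquad \hat\tau=\frac{1_{\{\hat r>\sqrt2+\eta_n\}}}{\sqrt2\,\hat r},
$$
$$
\hat P(z)=(z-\hat r)^2(1-\hat\tau z)=\sum_{j=0}^3\hat p_jz^j.
$$
Our statistics are
$$
\zeta_i^n=\sum_{j=0}^3\hat p_j\,f_{2^j\hat\lambda_n}(\Delta_i^nX),\qquad Q_n=\sum_i\zeta_i^n,\qquad Z_n=\frac{Q_n}{\sqrt{\sum_i(\zeta_i^n)^2}}.
$$
None of them involves $\beta$.

The construction rests on the expansion in Proposition 1 below. It shows that $V_n(\lambda)$ is close to a combination of $\lambda^{\beta/2}$, $\lambda$ and $\lambda^{(\beta+1)/2}$, which come from the jumps, the Brownian part and the skewness. Doubling $\lambda$ multiplies these terms by $q=2^{\beta/2}$, $2$ and $\sqrt2q$.

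Without a Brownian part, $\hat r$ estimates $q$. The polynomial $\hat P$ then removes the first term, and also the third when $\beta>1$, the only case where it matters. The Brownian term always keeps a positive weight, because
$$
\hat P(2)\ge\eta_n^3/2,\qquad \hat P(q)\ge0. \tag{3}
$$
Indeed $1\le\hat r\le2-\eta_n$, and $1-2\hat\tau$ is either $1$ or $(\hat r-\sqrt2)/\hat r\ge\eta_n/2$.

### 3.3. Testing with a Brownian motion under the null

**Theorem 1.** *Under Assumption 1, $Q_n/(\eta_n^4N_n)$ tends in probability to $+\infty$ on $\Omega_T^W$ and to $0$ on $\Omega_T^{noW}\cap\Omega_T^{i\beta}$. Hence, for testing $\Omega_T^W$ against $\Omega_T^{noW}\cap\Omega_T^{i\beta}$, the region*
$$
\mathcal C_n=\{Q_n\le\eta_n^4N_n\}
$$
*has asymptotic size $0$ and asymptotic power $1$.*

This test respects every nominal level. Unlike the tests of [2, 10, 12], it uses no central limit theorem on $\Omega_T^W$, and we do not claim one.

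### 3.4. Testing with no Brownian motion under the null

**Theorem 2.** *Let Assumption 1 hold with $\beta'<\beta/2$, and take $\theta=1/2$. In restriction to $\Omega_T^{noW}\cap\Omega_T^{i\beta}$, $Z_n$ converges stably in law to an $\mathcal N(0,1)$ variable independent of $\mathcal F$.*

Let $z_a$ be the upper $a$-quantile of $\mathcal N(0,1)$, and put $\mathcal C_n'=\{Z_n>z_a\}$.

**Theorem 3.** *Under the conditions of Theorem 2, for testing $\Omega_T^{noW}\cap\Omega_T^{i\beta}$ against $\Omega_T^W$, the region $\mathcal C'_n$ has asymptotic size $a$ and asymptotic power $1$.*

**Remark 1.** For $\beta>1$, the rate behind Theorem 2 is $\sqrt{N_n}\asymp(\eta_n/\Delta_n)^{1/3}$. The rate in Theorem 5 of [2] is below $\Delta_n^{-(2-\beta)/6}$, which degenerates as $\beta\uparrow2$.

### 3.5. The smallest detectable Brownian part

Fix $\beta,\beta'$ and a constant $L\ge1$. For $v\in[0,1]$, let $\mathcal M(v)$ be the class of processes, on arbitrary filtered spaces, that satisfy Assumption 1 with $L_t=L$ and, almost surely,
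$$
\sup_{t\le T}\sigma_t^2\le Lv,\qquad C_T\ge v,\qquad \bar A_T+C_T\ge1/L.
$$
The null class is $\mathcal M(0)$. The alternative at distance $\varepsilon$ is $\mathcal M_{\ge\varepsilon}=\bigcup_{\varepsilon\le v\le1}\mathcal M(v)$. Put
$$
\kappa=\frac{2-\theta\beta}{\beta(2-\theta)},\qquad \rho_n=\begin{cases}\Delta_n^\kappa,&\beta>1,\\ \Delta_n\ell_n^2,&\beta\le1.\end{cases}
$$
Note that $\kappa<1/\beta$ if $\beta>1$, and $\kappa\ge1$ if $\beta\le1$.

**Theorem 4.** *Suppose that $\beta'\le\theta\beta$ and $\eta_n^7\varepsilon_n/\rho_n\to\infty$. Then the region $\mathcal C_n''=\{Q_n>N_n^\theta/\eta_n\}$ satisfies*
$$
\sup_{\mathcal M(0)}\mathbb P(\mathcal C_n'')\to0,\qquad \inf_{\mathcal M_{\ge\varepsilon_n}}\mathbb P(\mathcal C_n'')\to1.
$$
*When $\theta=1/2$, the second convergence also holds for $\mathcal C_n'$.*

Whenever $\varepsilon_n/\rho_n\to\infty$, the condition is met by $\eta_n=(\rho_n/\varepsilon_n)^{1/8}\vee(1/\log(1/\Delta_n))$.

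The converse applies even to tests whose level is controlled only for each fixed process, as in Theorem 3 and in [2].

**Theorem 5.** *Let $\theta=\frac12\vee\frac{\beta'}\beta$, let $L$ be large enough in terms of $\beta$ and $T$, and let $0<\varepsilon_n=o(\Delta_n^{\kappa\wedge1})$. There is a process $X^0\in\mathcal M(0)$, not depending on $n$, with the following property. If a sequence of tests based on the observations satisfies $\limsup_n\mathbb P(\text{reject})\le a$ under $X^0$, then*
$$
\liminf_n\ \inf_{\mathcal M_{\ge\varepsilon_n}}\mathbb P(\text{reject})\le a.
$$
*The measures $F_t$ of $X^0$ are exactly symmetric $\beta$-stable, so $X^0$ also satisfies Assumption 1 of [2] with $\beta'=\beta''=0$.*

Thus $\Delta_n^{\kappa\wedge1}$ is the minimax separation rate for every $\beta\ne1$. For $\beta>1$ it is attained without knowing $\beta$. For $\beta<1$ it is attained with $\ell_n=1$, and the universal choice of $\ell_n$ loses a squared logarithm. At $\beta=1$ we have not closed this logarithmic gap.

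**Remark 2.** Let $\beta>1$ and $\beta'\le\beta/2$, so that $\kappa=(4-\beta)/(3\beta)$. This exponent always exceeds $1/3$. It exceeds $1/2$ exactly when $\beta<8/5$, which answers the question of [13] in the present model. At $\beta=3/2$ it equals $5/9$, against $1/3$ in [13]. The two models are not nested, since [13] treats Lévy processes that need not be stable-like. As $\beta'\uparrow\beta$, our exponent decreases to the value $(2-\beta)/\beta$ found there.

**Remark 3.** For $\beta>1$, the alternatives used in Theorem 5 have constant volatility. The null process has an intensity that varies within sampling intervals. The theorem therefore does not exclude faster rates under smoothness conditions such as those of [15].

## 4. Technical results

By stopping $X$, we may and do assume that $L_t=L$ is constant. In Sections 4.1–4.3 we also assume $\sigma_t^2\le Lv$ for a number $v\in[0,1]$. Both $X$ and $v$ may depend on $n$, except in Lemma 4.

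Throughout, $n$ is large and $I$ is a fixed compact subinterval of $(0,\infty)$. Constants $K$, and those implied by $O(\cdot)$, depend only on $\beta,\beta',\theta,L,T$ and $I$. A sequence is *polynomially small* if it is $O(\Delta_n^\delta)$ for some $\delta>0$. It is then $o(\eta_n^k)$ for every $k$.

We drop the index $n$ from $\Delta,\eta,\ell$, and put $\alpha=\beta/2$ and $q=2^\alpha$. From now on, $\lambda$ is the deterministic solution of (2) with $V_n(\lambda)$ replaced by $\lambda^\alpha+v\lambda$. We set
$$
u=\sqrt\lambda,\qquad m=\lambda^\alpha+v\lambda,\qquad \tilde m=m+\ell u,\qquad g=m^\theta+\lambda^{\beta'/2},
$$
so that
$$
\Delta(m^2+\ell^2\lambda)=\eta\,m^\theta. \tag{4}
$$

### 4.1. Estimates for the auxiliary quantities

**Lemma 1.**

(i) *We have $\Delta^{-1/3}\le\lambda\le(2/\Delta)^{1/(1-\theta)}$ and $\Delta\tilde m^2\le2\eta m^\theta$. The sequences $1/m$, $g/m$ and $\Delta\tilde m$ are polynomially small.*

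(ii) *$\ell\lambda(\Delta^{1/\beta}+\Delta\ell)\le K\eta m^\theta$.*

(iii) *$v\lambda/m^\theta\ge K^{-1}\min(m^{1-\theta},\ \eta v/\rho_n)$.*

*Proof.* (i) At the point $\Delta^{-1/3}$, the increasing function that defines $\lambda$ is at most $4\Delta^{1/3}+\ell^2\Delta^{2/3}<\eta$. This gives the lower bound. Then $m\le2\lambda$, and (4) gives $\Delta\lambda\le2\lambda^\theta$, which is the upper bound. The other claims follow from (4), $m\ge\lambda^\alpha$ and $\Delta\tilde m\le\Delta\tilde m^2/m$.

(ii) By (4), $\Delta\ell^2\lambda\le\eta m^\theta$, which suffices if $\beta\le1$. Put $y=\lambda^{1-\theta\alpha}$, so that $\lambda^{\alpha(2-\theta)}=y^{1/\kappa}$. By (4), $\Delta y^{1/\kappa}\le1$, and hence $\lambda/m^\theta\le y\le\Delta^{-\kappa}$. If $\beta>1$, it follows that $\ell\lambda\Delta^{1/\beta}/m^\theta$ is polynomially small, because $\kappa<1/\beta$.

(iii) If $v\lambda\ge\lambda^\alpha$, then $v\lambda\ge m/2$. Otherwise $\lambda^\alpha\le m\le2\lambda^\alpha$, so $v\lambda/m^\theta\ge vy/2$, and (4) gives $\eta\le K\Delta(y^{1/\kappa}+\ell^2y)$. The first term in parentheses dominates when $\beta>1$, and the second when $\beta\le1$. In both cases $y\ge\eta/(K\rho_n)$. ∎

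By (1), $F_t(\{|z|>x\})\le2Lx^{-\beta}$ for $x\le1$. Integrating this bound gives, for $h=1/u$ and for $h=\Delta^{1/\beta}$,
$$
\int(z^2\wedge h^2)F_t(dz)\le Kh^{2-\beta},\qquad \int_{|z|>h}(|z|\wedge1)F_t(dz)\le K(h^{1-\beta}+\ell). \tag{5}
$$
The second integral is bounded when $\beta<1$, which is why $\ell=1$ is then allowed.

The drift for truncation at $h$ is $b_t(h)=b_t-\int_{h<|z|\le1}zF_t(dz)$, and $|b_t(h)|\le K(h^{1-\beta}+\ell)$. The operator
$$
\mathcal L_t\phi(y)=b_t(h)\phi'(y)+\tfrac12\sigma_t^2\phi''(y)+\int\big(\phi(y+z)-\phi(y)-z\phi'(y)1_{\{|z|\le h\}}\big)F_t(dz)
$$
does not depend on $h\in(0,1]$. It commutes with differentiation on smooth functions that are bounded together with all their derivatives. Taking $h=1/u$ in (5) gives
$$
\|\mathcal L_t\phi\|_\infty\le K\tilde m\max_{0\le j\le2}u^{-j}\|\phi^{(j)}\|_\infty. \tag{6}
$$

**Lemma 2.** *There is a process $A'$ with $|A_t'|\le K$, equal to $0$ if $\beta\le1$, such that uniformly in $s\in\lambda I$,*
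$$
\int f_s\,dF_t=\Gamma(1-\alpha)A_ts^\alpha+O(\lambda^{\beta'/2}), \tag{7}
$$
$$
\mathcal L_tf_s'(0)=A_t'\,s^{\alpha+1/2}+O(u\lambda^{\beta'/2}+\ell\lambda). \tag{8}
$$

*Proof.* We have $\int f_s\,dF_t=\int_0^\infty f_s'(x)F_t(\{|z|>x\})\,dx$. For every $x>0$, the tail differs from $A_tx^{-\beta}$ by at most $K(x^{-\beta'}+1)$. Also $\int_0^\infty f_s'(x)x^{-p}dx=\Gamma(1-p/2)s^{p/2}$ for $0\le p<2$. This proves (7).

Put $k_s(z)=zf_s(z)$. Since $f_s'(z)=2sze^{-sz^2}$, taking $h=1$ gives
$$
\mathcal L_tf_s'(0)=-2s\int_{|z|\le1}k_s(z)F_t(dz)+O(\lambda).
$$
If $\beta\le1$, split the integral at $|z|=1/u$. By (5) it is $O(u^{\beta-1}+\ell)=O(\ell)$.

If $\beta>1$, use $0\le k_s'(x)\le3(1\wedge sx^2)$ and (1) to get
$$
\int_{(0,1]}k_s\,dF_t=\int_0^1k_s'(x)F_t((x,1])\,dx=A_t^+\!\int_0^\infty\! k_s'(x)x^{-\beta}dx+O\Big(1+\int_0^1(1\wedge u^2x^2)x^{-\beta'}dx\Big).
$$
The main term equals $c_1A_t^+s^{\alpha-1/2}$, where $c_1=\int_0^\infty k_1'(x)x^{-\beta}dx<\infty$. The error is $O(u^{\beta'-1}+\ell)$. The negative half-line is treated in the same way, so (8) holds with $A_t'=-2c_1(A_t^+-A_t^-)$. ∎

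For $t\in((i-1)\Delta,i\Delta]$, put $Y_t=X_{t-}-X_{(i-1)\Delta}$.

**Lemma 3.** *We have*
$$
\mathbb E(1\wedge u^2Y_t^2)\le K\Delta\tilde m,\qquad \mathbb E(1\wedge|Y_t|)\le K\big(\Delta^{1/\beta}+\Delta\ell+\sqrt{v\Delta}\big).
$$

*Proof.* Split $Y_t$ into three parts: the integral of $b(h)$; a martingale made of the Brownian part and the compensated jumps of size at most $h$; and the sum of the larger jumps. The first part is at most $K\Delta(h^{1-\beta}+\ell)$ in absolute value. The second has variance at most $K\Delta(v+h^{2-\beta})$.

For the first bound take $h=1/u$. The third part is nonzero with probability at most $K\Delta u^\beta$. The three contributions are therefore at most $K(\Delta\tilde m)^2$, $K\Delta m$ and $K\Delta m$.

For the second bound take $h=\Delta^{1/\beta}$. By (5) and the subadditivity of $1\wedge|\cdot|$, the third part contributes at most $K\Delta(h^{1-\beta}+\ell)$. It remains to use $\Delta h^{1-\beta}=h$ and $\Delta h^{2-\beta}=h^2$. ∎

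### 4.2. The behavior of $V_n$

**Proposition 1.** *Put $J=\Gamma(1-\alpha)\bar A_T\lambda^\alpha$ and $B=C_T\lambda$. For $x\in I$,*
$$
V_n(x\lambda)=Jx^\alpha+Bx+Dx^{\alpha+1/2}+M(x)+R(x). \tag{9}
$$
*The variable $D$ does not depend on $x$ and vanishes if $\beta\le1$. The processes $M/\sqrt m$ are tight in $C(I)$, and*
$$
\mathbb E|D|\le K\sqrt{\eta\,m^{1+\theta}},\qquad \mathbb E\sup_I|R|\le K\Big(\lambda^{\beta'/2}+\eta m^\theta+\sqrt{\eta m^\theta v\lambda}\Big). \tag{10}
$$

*Proof.* Let $T_n=\Delta[T/\Delta]$ and $G_{t,x}=\mathcal L_tf_{x\lambda}$. Itô's formula on each sampling interval gives
$$
V_n(x\lambda)=\int_0^{T_n}G_{t,x}(Y_t)\,dt+M(x),
$$
$$
M(x)=\int_0^{T_n}f_{x\lambda}'(Y_t)\sigma_t\,dW_t+\int_0^{T_n}\!\!\int\big(f_{x\lambda}(Y_t+z)-f_{x\lambda}(Y_t)\big)(\mu-\nu)(dt,dz).
$$
The first identity provides a version of $M$ that is continuous in $x$. The function $f_{x\lambda}-f_{x'\lambda}$ is bounded by $K|x-x'|$, and its derivative by $Ku|x-x'|$. So (5) gives $\mathbb E|M(x)-M(x')|^2\le Km|x-x'|^2$, and likewise $\mathbb EM(x)^2\le Km$. Tightness follows from Kolmogorov's criterion.

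By (6), $\|G_{t,x}^{(j)}\|_\infty\le K\tilde mu^j$ for $j=0,1,2$. With $\bar Y_t=Y_t1_{\{|Y_t|\le1/u\}}$, it follows that
$$
\big|G_{t,x}(Y_t)-G_{t,x}(0)-G_{t,x}'(0)\bar Y_t\big|\le K\tilde m\,(1\wedge u^2Y_t^2).
$$
Here $G_{t,x}(0)=x\lambda\sigma_t^2+\int f_{x\lambda}\,dF_t$ is evaluated by (7), and $G'_{t,x}(0)$ by (8). Define
$$
D=\lambda^{\alpha+1/2}\int_0^{T_n}A_t'\,\bar Y_t\,dt.
$$
Since $u|\bar Y_t|\le1$, we obtain (9) with
$$
\sup_I|R|\le K\int_0^{T_n}\Big(\lambda^{\beta'/2}+\ell\lambda(1\wedge|Y_t|)+\tilde m(1\wedge u^2Y_t^2)\Big)dt+K\Delta m.
$$
The last term accounts for the interval $(T_n,T]$. Now apply Lemma 3, Lemma 1(i) and (ii), and the inequality $\ell\lambda\sqrt{v\Delta}\le\sqrt{\eta m^\theta v\lambda}$, which follows from (4). This gives the bound on $R$.

Finally, the Cauchy–Schwarz inequality and Lemma 3 give $\mathbb E|D|\le Km\sqrt{\Delta\tilde m}$, and $\Delta\tilde m\le2\eta m^{\theta-1}$. ∎

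In particular, by Lemma 1(i),
$$
\sup_{x\in I}\big|V_n(x\lambda)-Jx^\alpha-Bx\big|=o_P(m). \tag{11}
$$

**Lemma 4.** *Suppose that $v=0$ and that $X$ does not depend on $n$. Then $M/\sqrt m$ converges stably in law in $C(I)$ to a process $\mathbb G$ which, given $\mathcal F$, is centered Gaussian with covariance*
$$
\Sigma(x,x')=\Gamma(1-\alpha)\bar A_T\big(x^\alpha+x'^\alpha-(x+x')^\alpha\big).
$$

*Proof.* Only the finite-dimensional convergence remains to be shown. For $f=f_{x\lambda}$ we have
$$
|f(y+z)-f(y)-f(z)|\le K(1\wedge u|y|)(1\wedge u|z|).
$$
By (5) and Lemma 3, the difference between $M(x)$ and $\int_0^T\!\int f\,d(\mu-\nu)$ has second moment at most $Km\Delta\tilde m=o(m)$.

Fix points $x_j\in I$ and reals $y_j$. Put
$$
\phi_n=m^{-1/2}\sum_jy_jf_{x_j\lambda},\qquad U^n_t=\int_0^t\!\!\int\phi_n\,d(\mu-\nu),\qquad \Psi^n_t=\int_0^t\!\!\int(e^{i\phi_n}-1-i\phi_n)\,d\nu.
$$
We have $\|\phi_n\|_\infty\to0$ and
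$$
f_sf_{s'}=f_s+f_{s'}-f_{s+s'}. \tag{12}
$$
By (7), the processes $\Psi^n$ are therefore uniformly bounded on $[0,T]$, and $\Psi_T^n\to-\frac12\sum_{j,k}y_jy_k\Sigma(x_j,x_k)=:\Psi$.

The process $\mathcal E^n=\exp(iU^n-\Psi^n)$ is a purely discontinuous martingale, bounded uniformly in $n$. Its jumps are at most a constant times $|\phi_n(\Delta X_t)|$. Let $\Xi$ be a bounded variable and $\Xi_t=\mathbb E(\Xi\mid\mathcal F_t)$. Then
$$
\mathbb E[\Xi(\mathcal E_T^n-1)]=\mathbb E\sum_{t\le T}\Delta\mathcal E_t^n\,\Delta\Xi_t.
$$
For fixed $\epsilon>0$, the times with $|\Delta X_t|>\epsilon$ contribute $O(\|\phi_n\|_\infty)$. By the Cauchy–Schwarz inequality, the other times contribute at most a constant times
$$
\Big(\mathbb E\sum_{t\le T}(\Delta\Xi_t)^21_{\{0<|\Delta X_t|\le\epsilon\}}\Big)^{1/2},
$$
which tends to $0$ with $\epsilon$. Thus $\mathbb E(\Xi\,\mathcal E_T^n)\to\mathbb E\,\Xi$. Applying this to $\Xi e^\Psi$ gives $\mathbb E(\Xi e^{iU_T^n})\to\mathbb E(\Xi e^\Psi)$, as required. ∎

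### 4.3. The behavior of $Q_n$

The next result holds in restriction to $\Omega_n=\{C_T\ge v,\ \bar A_T+C_T\ge1/L\}$. "With high probability" means outside a subset of $\Omega_n$ whose probability tends to $0$. Put $\hat x=\hat\lambda_n/\lambda$.

**Proposition 2.**

(i) *With high probability, $\hat x$ and $N_n/m$ lie in $[1/K,K]$.*

(ii) *If $v=0$, then $\hat r-q=O_P(\Delta^\delta)$ for some $\delta>0$, and*
$$
Q_n=\sum_{j=0}^3\hat p_jM(2^j\hat x)+O_P\big(\lambda^{\beta'/2}+\eta m^\theta+g^2/m\big).
$$
*In particular $Q_n=O_P(g)$.*

(iii) *If $\eta^6v\lambda/g\to\infty$, then $Q_n\ge\eta^3v\lambda/K$ with high probability.*

*Proof.* (i) On $\Omega_n$ we have $B\ge v\lambda$. We also have $J+B\ge\lambda^\alpha/L$, because $\Gamma(1-\alpha)\ge1$ and $\lambda\ge1$. Hence $m/K\le J+B\le Km$.

By (11), for each fixed $x>0$, with high probability,
$$
K_0^{-1}(x\wedge x^\alpha)\,m\le V_n(x\lambda)\le K_0(x\vee x^\alpha)\,m,
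$$
where $K_0$ does not depend on $x$. Put $\omega=\alpha(2-\theta)\wedge(1-\theta)>0$. Comparing (2) with (4) gives $H_n(x\lambda)\ge K_0^{-2}x^\omega\eta$ if $x\ge1$, and $H_n(x\lambda)\le K_0^2x^\omega\eta$ if $x\le1$. Apply this at one large and one small value of $x$. Since $H_n$ and $V_n$ are increasing, (i) follows.

For the other two parts, choose $I$ so that it contains $[\hat x,16\hat x]$ with high probability. Put
$$
\hat J=J\hat x^\alpha,\quad \hat B=B\hat x,\quad \hat D=D\hat x^{\alpha+1/2},\quad e_j=(M+R)(2^j\hat x),\quad e=\max_{0\le j\le3}|e_j|.
$$
By (9),
$$
Q_n=\hat J\hat P(q)+\hat B\hat P(2)+\hat D\hat P(\sqrt2q)+\sum_j\hat p_je_j. \tag{13}
$$
The $\hat p_j$ are bounded. Proposition 1 gives
$$
\hat D^2/m=O_P(\eta m^\theta),\qquad e=O_P\big(g+\sqrt{\eta\,g\,v\lambda}\big). \tag{14}
$$
Moreover,
$$
V_n(2\hat\lambda_n)-qN_n=(2-q)\hat B+(\sqrt2-1)q\hat D+e_1-qe_0.
$$
Since $\hat B\ge0$ and $2-\eta>q$, we deduce that $\hat r\ge q-o_P(1)$ and that, with high probability,
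$$
|\hat r-q|\le K(\hat B+|\hat D|+e)/m. \tag{15}
$$

If $\beta>1$, then $q>\sqrt2$. So with high probability $\hat\tau=1/(\sqrt2\hat r)$, and $\hat P(\sqrt2q)=(\sqrt2q-\hat r)^2(\hat r-q)/\hat r$. If $\beta\le1$, then $\hat D=0$. In both cases, with high probability,
$$
|\hat D\hat P(\sqrt2q)|\le K|\hat D|\,(\hat B+|\hat D|+e)/m. \tag{16}
$$

(ii) Here $\hat B=0$ and $e=O_P(g)$. The claim on $\hat r$ follows from (14) and (15). Since $\hat J\hat P(q)\le Km(\hat r-q)^2$, the first and third terms of (13) are at most $K(\hat D^2+e^2)/m=O_P(\eta m^\theta+g^2/m)$ in absolute value. The bound on $R$ in (10) completes the expansion. Finally, $\sup_I|M|=O_P(\sqrt m)$ and $\sqrt m\le g$.

(iii) Now $g=o(\eta^6v\lambda)$, so (14) shows that $e$ and $\hat D^2/m$ are $o_P(\eta^3v\lambda)$. Also $\hat D/m=o_P(\eta^3)$ and $\hat B\le Kv\lambda$. By (16), the last two terms of (13) are $o_P(\eta^3v\lambda)$. By (3), the first two add up to at least $\eta^3\hat x\,v\lambda/2$. ∎

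### 4.4. Pure jump processes that imitate a Brownian part

Let $S$ be the symmetric stable process with $\mathbb Ee^{isS_t}=e^{-t|s|^\beta}$, and write its Lévy density as $\beta c|x|^{-1-\beta}$. The density $p$ of $S_{1/2}$ is positive and continuous, and $|x|^{1+\beta}p(x)$ has a positive limit at infinity [4]. Hence
$$
p(x)\ge K^{-1}(1+|x|)^{-1-\beta}. \tag{17}
$$

**Lemma 5.** *Let $\hat h$ be real, even and continuous, and of class $C^3$ on $(0,\infty)$. Suppose that $|s^j\hat h^{(j)}(s)|\le s^\beta e^{-s^\beta/4}$ for $s>0$ and $0\le j\le3$. Then $\hat h$ is the Fourier transform of a real function $h$ with $|h(x)|\le K(1+|x|)^{-1-\beta}$.*

*Proof.* The function $h(x)=\pi^{-1}\int_0^\infty\hat h(s)\cos(sx)\,ds$ is even and bounded. Let $x\ge1$, and let $\psi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

The part $\hat h(s)\psi(sx)$ contributes at most $K\int_0^{2/x}s^\beta ds\le Kx^{-1-\beta}$. The remaining part has third derivative at most $Ks^{\beta-3}1_{\{s\ge1/x\}}$. Three integrations by parts bound its contribution by $Kx^{-3}x^{2-\beta}$. Fourier inversion concludes the proof. ∎

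**Proposition 3.** *Let $\theta=\frac12\vee\frac{\beta'}\beta$ and $0<v_n=o(\Delta_n^{\kappa\wedge1})$. For large $n$ there are processes $X^{0,n}$ and $X^{1,n}$, starting at $0$, with the following properties.*

(a) *Both have $|b_t|\le1$, symmetric $F_t$, and $A_t^+=A_t^-\in[c/2,2c]$. For all $x>0$, the left side of (1) is zero for $X^{0,n}$ and at most $x^{-\beta'}$ for $X^{1,n}$.*

(b) *$X^{0,n}$ has $\sigma=0$. $X^{1,n}$ has $C_T\ge v_n$ and $\sigma_t^2\le L_1v_n$, where $L_1$ depends only on $T$.*

(c) *The total variation distance between the laws of their observations at stage $n$ tends to $0$.*

*Proof.* Steps 1 to 3 treat $\beta>1$, and Step 4 treats $\beta\le1$.

*Step 1: a Lévy process with a Gaussian part.* Put
$$
\bar v=v_n/T,\qquad w=\Delta^{1/(\beta(2-\theta))},\qquad \delta^2=\bar v\,w^{\theta\beta-2}=\bar v/\Delta^\kappa\to0.
$$
Let $\varphi$ be the standard normal density. Let $\tilde X$ be the symmetric Lévy process with Gaussian variance $\bar v$ and Lévy density
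$$
\beta c|x|^{-1-\beta}-\bar vw^{-3}\varphi(x/w).
$$
The subtracted term is at most $K\bar vw^{\beta-2}|x|^{-1-\beta}\le K\delta^2|x|^{-1-\beta}$, so the density is positive.

With $y=|s|^\beta$, the characteristic function of $\Delta^{-1/\beta}\tilde X_\Delta$ is $e^{-y-\chi(s)}$, where
$$
\chi(s)=\Delta\bar vw^{-2}\,k(w\Delta^{-1/\beta}s),\qquad k(z)=z^2/2-1+e^{-z^2/2}\ge0.
$$
For $j\le3$ we have $|z^jk^{(j)}(z)|\le K(z^2\wedge z^4)\le K|z|^{2\beta}$. Since $\bar vw^{2\beta-2}/\Delta=\delta^2$, this gives
$$
|s^j\chi^{(j)}(s)|\le K\delta^2y^2,\qquad 0\le j\le3. \tag{18}
$$

*Step 2: an exact pure jump imitation.* Define $\hat h(0)=0$ and
$$
\hat h(s)=e^{-y/2}\,\frac{e^{-\chi(s)}-\cosh(\delta y)}{2\sinh(\delta y)}=-\frac{e^{-y/2}}2\left(\tanh\frac{\delta y}2+\frac{1-e^{-\chi(s)}}{\sinh(\delta y)}\right).
$$
Let $\partial=s\,d/ds=\beta y\,d/dy$. For $0\le j\le3$,
$$
|\partial^je^{-y/2}|\le K(1+y)^3e^{-y/2},\qquad \Big|\partial^j\tanh\frac{\delta y}2\Big|\le K\delta y,\qquad \Big|\partial^j\frac1{\sinh(\delta y)}\Big|\le\frac K{\delta y}.
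$$
By (18) and $\chi\ge0$, we also have $|\partial^j(1-e^{-\chi})|\le K\delta^2y^2(1+y)^4$. Leibniz's rule yields $|s^j\hat h^{(j)}(s)|\le K\delta\,ye^{-y/4}$. By Lemma 5 and (17), $\hat h$ is the Fourier transform of a real function $h$ with $|h|\le K\delta p\le p/2$.

Let $U_i=\Delta^{-1/\beta}(S_{(i-1/2)\Delta}-S_{(i-1)\Delta})$, which has density $p$. At time $(i-\frac12)\Delta$, using independent randomization, draw a sign $\epsilon_i$ that equals $-1$ with probability $\frac12+h(U_i)/p(U_i)$. Let $\gamma_t=1$ on $((i-1)\Delta,(i-\frac12)\Delta]$ and $\gamma_t=1+2\delta\epsilon_i$ on $((i-\frac12)\Delta,i\Delta]$. This process is predictable, and we set
$$
X_t^{0,n}=\int_0^t\gamma_r^{1/\beta}\,dS_r.
$$
It has $b=\sigma=0$ and exactly stable $F_t$, with $A_t^\pm=c\gamma_t$.

Its increments are independent and identically distributed. After division by $\Delta^{1/\beta}$, their characteristic function is
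$$
e^{-y/2}\Big[\big(\tfrac12e^{-y/2}+\hat h\big)e^{\delta y}+\big(\tfrac12e^{-y/2}-\hat h\big)e^{-\delta y}\Big]=e^{-y}\cosh(\delta y)+2\hat h\,e^{-y/2}\sinh(\delta y)=e^{-y-\chi}.
$$
So the observations of $X^{0,n}$ and of $\tilde X$ have the same law.

*Step 3: the alternative.* If $\beta'\ge\beta/2$, take $X^{1,n}=\tilde X$. With $Z$ standard normal, Markov's inequality bounds the left side of (1):
$$
\bar vw^{-2}\,\mathbb P(|Z|>x/w)\le\bar vw^{\beta'-2}x^{-\beta'}=\delta^2x^{-\beta'}.
$$
Hence (a)–(c) hold.

If $\beta'<\beta/2$, so that $\theta=1/2$, take $X^{1,n}=S+\sqrt{\bar v}\,W$. By symmetry of the Lévy measures, $X^{1,n}$ and $\tilde X$ are the same function of $W$ and of their respective Poisson jump measures. The $\chi^2$-divergence between Poisson measures with intensities $\tilde\nu$ and $\nu$ is $\exp\big(\int(d\tilde\nu/d\nu-1)^2d\nu\big)-1$. Here the integral equals
$$
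\frac{T\bar v^2}{\beta c\,w^6}\int\varphi(x/w)^2|x|^{1+\beta}dx\le K\bar v^2w^{\beta-4}=K\delta^4\to0.
$$
This proves (c), and (a) and (b) are clear.

*Step 4: the case $\beta\le1$.* Let $\tau$ be the exit time of a standard Brownian motion from $(-1,1)$. Put $t_0=\mathbb E(\tau\wedge1)$, $\bar v=4v_n/(t_0T)$ and $T'=\Delta[T/(2\Delta)]$.

On each sampling interval in $[0,T']$, let $\sigma^2=\bar v$ until $W$ has moved by $\sqrt\Delta$ from its value at the start of the interval, and let $\sigma=0$ afterwards. After $T'$, let $\sigma=0$ if $C_{T'}\ge v_n$, and $\sigma^2=\bar v$ otherwise. Then $X^{1,n}=S+\int\sigma\,dW$ satisfies (a) and (b). The law of large numbers gives $C_{T'}/v_n\to2$ in probability.

Before $T'$, the increments of $\int\sigma\,dW$ are independent, identically distributed and bounded by $\sqrt{\bar v\Delta}\le\Delta$. Take $\mathcal F_0$-measurable copies $\xi_i$ of them, independent of $S$. Let $X^{0,n}$ be $S$ plus a drift equal to $\xi_i/\Delta$ on the $i$th interval before $T'$, and to $0$ after $T'$. The distance in (c) is at most $\mathbb P(C_{T'}<v_n)$, which tends to $0$. ∎

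### 4.5. Proof of the theorems

Since $f_{2^js}\le2^jf_s$, $\hat r\le2$ and $\hat\tau\le1/2$, we have $|\zeta_i^n|\le32f_{\hat\lambda_n}(\Delta_i^nX)$. Therefore
$$
Z_n\ge\frac{Q_n}{32\sqrt{N_n}}\qquad\text{whenever }Q_n>0. \tag{19}
$$

*Proof of Theorem 1.* On $\Omega_T^{noW}$, the processes $X$ and $X-\int\sigma\,dW$ agree on $[0,T]$, so we may take $v=0$. Since $L$ may be increased at will, it is enough to work on $\{\bar A_T\ge1/L\}$. Proposition 2(i) and (ii) then give $Q_n/N_n=O_P(g/m)=o_P(\eta^4)$.

On $\Omega_T^W$, it is enough to work on $\{C_T\ge v\}$ for each fixed $v\in(0,1]$. After replacing $L$ by $L/v$, this set is $\Omega_n$ and $\sigma^2\le Lv$. Now $m\asymp\lambda$ and $g/\lambda$ is polynomially small. Proposition 2(iii) gives $Q_n/N_n\ge\eta^3/K$ with high probability. ∎

*Proof of Theorem 2.* As before, take $v=0$ and work on $\{\bar A_T\ge1/L\}$. Then $m=\lambda^\alpha$ and $\lambda^{\beta'/2}=o(\sqrt m)$. Proposition 2(ii) becomes
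$$
Q_n=\sum_j\hat p_jM(2^j\hat x)+o_P(\sqrt m).
$$
It also gives $\hat r-q=o_P(\eta)$. Hence $\hat\tau\to1_{\{\beta>1\}}/(\sqrt2q)$ in probability, including at $\beta=1$. So each $\hat p_j$ converges to a constant $p_j$, with $p_0=q^2$.

By (11), $V_n(x\lambda)/m\to\bar V(x):=\Gamma(1-\alpha)\bar A_Tx^\alpha$, locally uniformly in probability. Moreover,
$$
\frac{m^2}{m^2+\ell^2\lambda}=\frac1{1+\ell^2\lambda^{1-\beta}}\to1_{\{\beta>1\}}.
$$
By (2) and (4), $H_n(x\lambda)/\eta$ therefore tends to $\bar V(x)^{3/2}$ if $\beta>1$, and to $x\bar V(x)^{-1/2}$ if $\beta\le1$. Either limit increases strictly from $0$ to $\infty$. So $\hat x$ converges in probability to the $\mathcal F$-measurable point $\xi$ at which the limit equals $1$.

Lemma 4 now shows that $Q_n/\sqrt m$ converges stably to $\sum_jp_j\mathbb G(2^j\xi)$. Given $\mathcal F$, this variable is centered Gaussian with variance
$$
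\sum_{j,k}p_jp_k\Sigma(2^j\xi,2^k\xi)=\bar A_T\int_0^\infty\Big(\sum_jp_jf_{2^j\xi}(z)\Big)^2\frac{\beta\,dz}{z^{1+\beta}}.
$$
The variance is positive because the functions $f_s$ are linearly independent. By (12) and (11), $m^{-1}\sum_i(\zeta_i^n)^2$ converges in probability to the same quantity. The theorem follows. ∎

*Proof of Theorem 3.* The size follows from Theorem 2. On $\{C_T\ge v\}$, the proof of Theorem 1 and (19) give $Z_n\ge\eta^3\sqrt m/K$ with high probability, and this bound tends to infinity. ∎

*Proof of Theorem 4.* It suffices to treat an arbitrary sequence of processes from each class. For these, $\mathbb P(\Omega_n)=1$. Since $\beta'\le\theta\beta$, we have $g\le2m^\theta$.

In $\mathcal M(0)$, Proposition 2 gives $Q_n/N_n^\theta=O_P(1)$, so $\mathbb P(\mathcal C_n'')\to0$.

In $\mathcal M(v)$ with $v=v_n\ge\varepsilon_n$, Lemma 1(iii) gives
$$
\eta^6v\lambda/m^\theta\ge K^{-1}\min\big(\eta^6m^{1-\theta},\ \eta^7\varepsilon_n/\rho_n\big)\to\infty.
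$$
By Proposition 2(i) and (iii), $\eta^3Q_n/N_n^\theta\to\infty$ in probability. Hence $\mathbb P(\mathcal C_n'')\to1$. If $\theta=1/2$, then (19) also gives $\mathbb P(\mathcal C_n')\to1$. ∎

*Proof of Theorem 5.* Apply Proposition 3 with $v_n=(\varepsilon_n\Delta_n^{\kappa\wedge1})^{1/2}$. Since $v_n/\varepsilon_n\to\infty$, we can choose large indices $n_1<n_2<\cdots$ such that
$$
\varepsilon_{n_k}\le v'_k:=2^{-2k/\beta}v_{n_k}\le1.
$$
Take the processes of Proposition 3 to be independent, with the product filtration, and set
$$
X^0=\sum_{j\ge1}2^{-j/\beta}X^{0,n_j},\qquad X^k=2^{-k/\beta}X^{1,n_k}+\sum_{j\ne k}2^{-j/\beta}X^{0,n_j}.
$$

Multiplication by $2^{-j/\beta}$ multiplies $A^\pm$ by $2^{-j}$. By symmetry of the jumps it multiplies the drift by $2^{-j/\beta}$, and it preserves the bound on the left side of (1). So the drifts are summable, the jumps larger than $1$ are finite in number, and the compensated small jumps converge in $L^2$.

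The summands have no common jumps, so their characteristics add. All the sums thus have $|b_t|\le3$ and $A_t^\pm\in[c/2,2c]$, and they satisfy (1) with constant $1$. For $X^0$, the left side of (1) vanishes. Consequently, for $L$ large enough, $X^0\in\mathcal M(0)$ and $X^k\in\mathcal M(v_k')\subset\mathcal M_{\ge\varepsilon_{n_k}}$.

Adding the same independent process to two processes cannot increase the total variation distance between their observations. By Proposition 3(c), the distance between the observations of $X^0$ and of $X^k$ at stage $n_k$ therefore tends to $0$. So the rejection probability under $X^k$ at stage $n_k$ is at most $a+o(1)$. ∎
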